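# A Converse to Kirchhoff's Uniqueness Theorem for Strongly Elliptic Materials with a Stable Reference State

Claude

*Autonomous unpublished manuscript*

**Abstract:** The small-strain equilibrium of an elastic body, with or without Tresca friction, leads to a stationary inclusion whose analysis rests on the monotonicity of the stress–strain law. We prove that this assumption is necessary in the following sense. Consider a homogeneous $C^2$ law in dimension two or three which is strongly elliptic and has positive definite moduli at zero strain. Then the mixed problem has at most one $C^1$ solution, for every smooth body, load and prescribed boundary displacement, if and only if the law is monotone. No stored energy is assumed, and the analogous statement for the pure displacement and pure traction problems is false. For Lipschitz laws, we show that the residual convergence criterion holds uniformly over frictionless bodies exactly when the law or its negative is strongly monotone. Finally, we show that Hill's second-order work threshold is sharp for uniqueness, over all bodies, in the rate problem of non-associated plasticity with one smooth yield surface, provided that it differs from the localization threshold.

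**Keywords:** stationary inclusion; uniqueness; monotone constitutive law; convergence criterion; second-order work; non-associated plasticity

**MSC:** 74G30; 47J22; 74B20; 74M10; 74C05

## 1. Introduction

Most uniqueness results in small-strain elasticity start from the monotonicity of the stress–strain law. For linear materials the argument is Kirchhoff's, see [2]. For nonlinear materials the assumption is known as Drucker's postulate [3] or, in incremental form, as Hill's condition of positive second-order work [4].

The same assumption underlies convergence results. Sofonea and Tarzia [1] characterized the sequences that converge to the solution of the inclusion
$$-\omega\in N_K(A\omega+f), \tag{1}$$
where $A$ is a strongly monotone Lipschitz operator in a Hilbert space and $N_K$ is the normal cone to a closed convex set. They applied the result to an elastic body with Tresca friction and asked whether the hypothesis on $A$ can be relaxed. In that application $A$ describes the material, while $K$ describes the body, its supports and its loads. Such sets are very special, so one may hope that the mechanical problem tolerates a larger class of materials. This raises the following question.

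**Problem 1.** *Find the stress–strain laws for which the equilibrium problem has at most one solution, whatever the body and the data.*

For homogeneous linear materials, strong ellipticity gives uniqueness in the displacement problem [2,5], but not in the traction or mixed problems [6]. Sufficient conditions for the mixed problem of finite hyperelasticity are given in [7,8]. When a stored energy exists, uniqueness is tied to convexity, which can be examined with test fields. The framework of [1] assumes no stored energy, and then a field that does negative work need not signal a second solution.

This difficulty is familiar in non-associated plasticity. Raniecki and Bruhns [9] bound the first bifurcation by means of two comparison solids, and Bigoni and Hueckel [10] compare the loss of positive second-order work with the onset of localization. The closest converse that we know is due to Nova [11]: when the second-order work vanishes, a homogeneous material element loses uniqueness under a suitable combination of stress and strain controls. In general, such controls are not displacement or traction boundary conditions.

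We solve Problem 1, in the class of $C^1$ solutions, for homogeneous strongly elliptic $C^2$ laws with positive definite moduli at zero strain. Uniqueness for all bodies and data is equivalent to monotonicity. The counterexamples are smooth bodies made entirely of the given material. They depend on the law, have many small holes, and carry a prescribed boundary displacement which is nonzero in general.

The idea is to build a testing machine from the material that is being tested. A layer of small levers confines the boundary of a specimen to a single affine mode, at almost no cost in energy. A corrugation of that boundary keeps the machine in the stable range of the law while the core of the specimen is unstable. A bifurcation argument then gives two exact solutions.

The use of slender mechanisms to produce exotic elastic responses comes from Milton and Cherkaev [12] and Camar-Eddine and Seppecher [13]; see also [14] for constraints imposed on many small sets. The corrugation is a linear version of that of Nash and Kuiper [15,16]. The last step is an instance of Krasnosel'skii's bifurcation principle [17].

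The paper is organized as follows. Section 2 contains the setting and an example. Section 3 constructs the machine and the specimen. Section 4 proves the main result, Theorem 1. Section 5 treats the convergence criterion, Section 6 treats plasticity, and Section 7 lists some open questions.

## 2. Preliminaries

Let $d\in\{2,3\}$, let $\mathbb S^d$ be the space of symmetric matrices, and put $a\odot b=\frac12(a\otimes b+b\otimes a)$. We write $\varepsilon(v)$ for the symmetric part of $\nabla v$, $B(x,R)$ for an open ball, and $B_R=B(0,R)$. Smooth means $C^\infty$.

Let $\mathcal C$ be a linear map on $\mathbb S^d$, not necessarily symmetric. We write $\mathcal C\ge m$ if $\mathcal C\tau\cdot\tau\ge m|\tau|^2$ for all $\tau\in\mathbb S^d$, and $\mathcal C\succeq m$ if this holds for all $\tau$ of the form $a\odot b$. When $m>0$, we call $\mathcal C$ *positive definite* and *strongly elliptic*, respectively. By Plancherel's theorem, a constant $\mathcal C\succeq m$ satisfies
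$$\int_{\mathbb R^d}\mathcal C\varepsilon(v)\cdot\varepsilon(v)\ge m\int_{\mathbb R^d}|\varepsilon(v)|^2\qquad\forall\, v\in H^1(\mathbb R^d)^d. \tag{2}$$

A *body* is a bounded connected open set $\Omega$ whose smooth boundary $\Gamma$ is split into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, where $\Gamma_1$ has nonempty interior in $\Gamma$. The body is *regular* if $\Gamma_3=\emptyset$ and $\Gamma_1$ is a union of components of $\Gamma$. Thus a regular body has no friction and no point where the boundary condition changes type. We set $Q=L^2(\Omega;\mathbb S^d)$ and
$$V=\{v\in H^1(\Omega)^d:\ v=0\text{ on }\Gamma_1,\ v\cdot\nu=0\text{ on }\Gamma_3\},\qquad \|v\|_V=\|\varepsilon(v)\|_Q,$$
where $\nu$ is the outward normal.

The *data* are a displacement $u_D\in C^\infty(\overline\Omega)^d$ vanishing on $\Gamma_3$, forces $f_0\in L^2(\Omega)^d$ and $f_2\in L^2(\Gamma_2)^d$, and a friction bound $g\ge0$. Put
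$$(f,v)_V=\int_\Omega f_0\cdot v+\int_{\Gamma_2}f_2\cdot v,\qquad j(v)=g\int_{\Gamma_3}|v|.$$
For a law $\mathcal A:\mathbb S^d\to\mathbb S^d$ we consider the following problem.

**Problem 2.** *Find $u\in u_D+V$ such that $\mathcal A\varepsilon(u)\in Q$ and*
$$(\mathcal A\varepsilon(u),\varepsilon(v-u))_Q+j(v)-j(u)\ge(f,v-u)_V\qquad\forall\, v\in u_D+V .$$

This is the contact problem of [1] with a prescribed displacement on $\Gamma_1$. On a regular body it is the classical mixed problem. The computation in [1, Section 5] shows that $\omega=\varepsilon(u-u_D)$ solves $-\omega\in N_K(A\omega)$, where $A\omega=\mathcal A(\omega+\varepsilon(u_D))$ and
$$K=\{\tau\in Q:\ (\tau,\varepsilon(v))_Q+j(v)\ge(f,v)_V\quad\forall\,v\in V\}. \tag{3}$$
Two solutions with the same data satisfy
$$(\mathcal A\varepsilon(u_1)-\mathcal A\varepsilon(u_2),\varepsilon(u_1-u_2))_Q\le0. \tag{4}$$
The law is *monotone* if $(\mathcal A\xi_1-\mathcal A\xi_2)\cdot(\xi_1-\xi_2)\ge0$ for all $\xi_1,\xi_2$. By (4), a strictly monotone law gives at most one solution.

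We shall use the following assumptions.

* **(H1)** $\mathcal A$ is of class $C^2$.
* **(H2)** $D\mathcal A(0)$ is positive definite.
* **(H3)** $D\mathcal A(\xi)$ is strongly elliptic for every $\xi\in\mathbb S^d$.

Besides Korn's inequality and the usual estimates for strongly elliptic systems, we need two classical facts.

* **(E)** Let $\Omega$ be regular, and let $\mathcal C\in C^1(\overline\Omega)$ be strongly elliptic on $\overline\Omega$ and positive definite on $\Gamma$. Suppose that $w\in V$ satisfies $(\mathcal C\varepsilon(w),\varepsilon(v))_Q=(f,v)_V$ for all $v\in V$, with $f_0\in L^4(\Omega)^d$ and $f_2\in W^{3/4,4}(\Gamma_2)^d$. Then $w\in W^{2,4}(\Omega)^d$. If $\mathcal C,f_0,f_2$ are smooth, then $w$ is smooth on $\overline\Omega$. See [18–20].
* **(S)** A $C^1$ map $y$ from a disc to $\mathbb R^2$ with $\det\nabla y\ge c|\nabla y|^2$, $c>0$, vanishes identically if it vanishes on a nonempty open set. This follows from the Stoilow factorization of quasiregular maps [21].

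We also need a sequential form of Gårding's inequality.

**Lemma 1.** *Let $U$ be a smooth bounded domain, let $\mathcal C$ be continuous with $\mathcal C\succeq m$ on $\overline U$, and let $y_n\rightharpoonup0$ in $H^1(U)^d$. If $y_n\in H^1_0(U)^d$, or if $\mathcal C\ge m$ on $\partial U$, then*
$$\liminf\int_U\big(\mathcal C\varepsilon(y_n)\cdot\varepsilon(y_n)-m|\varepsilon(y_n)|^2\big)\ge0 .$$

**Proof.** Cover $\overline U$ by finitely many balls on which $\mathcal C$ oscillates by at most $\eta$, each contained in $U$ or centered on $\partial U$. Take subordinate smooth functions with $\sum\chi_k^2=1$ on $\overline U$. By Rellich's theorem, $\varepsilon(\chi_ky_n)-\chi_k\varepsilon(y_n)\to0$ in $L^2$. When $\mathcal C$ is frozen at the center of a ball, the integral for $\chi_ky_n$ is nonnegative, either by (2) or pointwise. Sum over $k$ and let $\eta\to0$. □

The next example shows that monotonicity cannot be detected by the two pure boundary value problems.

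**Example 1.** Let $E=I/\sqrt d$ and $\xi^D=\xi-(\xi\cdot E)E$. Let $S=\operatorname{diag}(1,-1)/\sqrt2$ if $d=2$ and $S=\operatorname{diag}(1,1,-2)/\sqrt6$ if $d=3$. Define
$$\mathcal A\xi=\xi^D+(\xi\cdot E)S-(\xi\cdot S)E+\tfrac1{100}\sin(\xi\cdot E)\,E .$$
Then $D\mathcal A(\xi)\tau\cdot\tau=|\tau^D|^2+\frac1{100}\cos(\xi\cdot E)(\tau\cdot E)^2$. Since $|\tau\cdot E|\le|\tau^D|$ for $\tau=a\odot b$, the law satisfies (H1)–(H3). It is not monotone.

On any smooth bounded domain, take two solutions of the same pure displacement problem or of the same pure traction problem. Let $w$ be their difference, let $\sigma$ be the difference of their stresses, and put $\alpha=\varepsilon(w)\cdot E$. From $\int\sigma\cdot\varepsilon(w)=0$ we obtain, in $L^2$ norms,
$$\|\varepsilon(w)^D\|\le\tfrac1{10}\|\alpha\|,\qquad\|\sigma-\alpha S\|\le\tfrac3{10}\|\alpha\| .$$
In the displacement problem, Plancherel's theorem gives $\|\alpha\|\le\|\varepsilon(w)^D\|$. In the traction problem, the extension of $\sigma$ by zero is divergence free. Hence $\hat\sigma(y)y=0$, which gives $\|\alpha\|\le\sqrt6\,\|\sigma-\alpha S\|$. In both cases $\varepsilon(w)=0$.

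## 3. Two Constructions

A *specimen* is a bounded domain $D$ with smooth connected boundary $\Sigma$. We denote by $\rho$ the signed distance to $\Sigma$, negative in $D$, and put $n=\nabla\rho$ near $\Sigma$.

**(a)** *We begin with the machine. This construction does not involve the law.*

**Proposition 1.** *Let $D$ be a specimen, let $E\in\mathbb S^d\setminus\{0\}$, and let $\psi$ be an affine field with $\varepsilon(\psi)=E$ and no zero on $\Sigma$. There is a constant $c_D$ with the following property. For each $\eta\in(0,1)$ there exist a regular body $\Omega$, a field $e\in V\cap C^\infty(\overline\Omega)^d$ and a functional $\beta(v)=\int_\Omega\varphi\cdot v$, with $\varphi\in L^\infty(\Omega)^d$, such that*
$$\overline D\subset\Omega\subset\{\rho<\eta\}, \tag{5}$$
$$e=\psi\ \text{ in }D,\qquad\beta(e)=1,\qquad\|\varepsilon(e)\|_{L^2(\Omega\setminus D)}\le\eta, \tag{6}$$
*and, for every $v\in V$,*
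$$\|v-\beta(v)\psi\|_{L^2(\Sigma)}\le\eta\|v\|_V,\qquad|\beta(v)|+\|v\|_{H^1(D)}\le c_D\|v\|_V . \tag{7}$$

A suitable $\psi$ exists for every $E$: add a large constant vector to $Ex$.

**Proof.** Fix a unit vector $k$ and a number $0<\rho_0<\eta/2$ such that $\{|\rho|<3\rho_0\}$ is a tubular neighborhood of $\Sigma$. Put $G=\{0<\rho<\rho_0\}$. We shall connect $D$ to a copy of the shell $G$ by levers, so that the displacement $\psi$ of $D$ corresponds to a large translation $\Lambda k$ of the shell.

The parameters are $\Lambda\ge1$ and a number $\theta>0$, which is taken small after $\Lambda$ is fixed. Constants $c$ depend only on $D,\psi,\rho_0,k$. Constants $C$ may also depend on $\Lambda$, but not on $\theta$. We set
$$\delta=\theta^d,\qquad h=\theta\delta .$$
These are the scales of the length and of the radius of the bars.

*(Step i) We choose the directions of the bars.* For $x\in\Sigma$, let $\ell(x)$ be the line in $\mathbb R^d\times\mathbb R^d$ spanned by $(\psi(x),\Lambda k)$. None of the polynomials $a\cdot n(x)$, $b\cdot n(x)$, $|a\wedge b|^2$ in the variable $(a,b)$ vanishes identically on the hyperplane $\ell(x)^\perp$. For the first two this holds because $k\neq0$ and $\psi(x)\ne0$. For the third it holds because $a_1b_2-a_2b_1$ has no linear factor. The pairs at which all three are nonzero are therefore dense in $\ell(x)^\perp$ and contain a basis.

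Such a basis can be projected onto $\ell(x')^\perp$ for $x'$ near $x$. By compactness there is $\kappa>0$ such that each $\ell(x)^\perp$ has a basis of unit vectors $(a_j,b_j)$, $1\le j\le2d-1$, with
$$|a_j\cdot n(x)|,\ |b_j\cdot n(x)|,\ |a_j\wedge b_j|\ge\kappa,\qquad \kappa\operatorname{dist}\big((y,y'),\ell(x)\big)\le\sum_j|a_j\cdot y+b_j\cdot y'| \tag{8}$$
for all $y,y'\in\mathbb R^d$.

*(Step ii) We define the body.* Let $R=2+2/\kappa$, and let $\{x_i\}$ be a maximal $40R\delta$-separated subset of $\Sigma$. It has at most $C\delta^{1-d}$ points. The sets $\Sigma_i=\Sigma\cap B(x_i,40R\delta)$ cover $\Sigma$, and the balls $U_i=B(x_i,50R\delta)$ have bounded overlap. Choose $y_{ij}\in\Sigma$ with $|y_{ij}-x_i|=3jR\delta$, for $1\le j\le 2d-1$. These points are at mutual distance at least $3R\delta$.

Fix $i,j$. Let $(a,b)$ be the $j$-th basis vector at $x_i$, let $n_i=n(x_i)$, and put
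$$z=y_{ij}+\delta n_i,\qquad p_1=z-\frac{2\delta\,a}{a\cdot n_i},\qquad p_2=z+\frac{2\delta\,b}{b\cdot n_i},\qquad p_3=z+\frac\delta2\,\frac{a+b}{|a+b|}.$$
The lever $Y_{ij}$ is the union of the three arms $[z,p_l]$. By (8), the angles between the arms are bounded below. The $3h$-neighborhood of $Y_{ij}$ lies in $B(y_{ij},R\delta)$, so these neighborhoods are disjoint. Up to $O(\delta^2)$, the function $\rho$ runs from $\delta$ to $-\delta$ on the first arm, runs from $\delta$ to $3\delta$ on the second, and stays in $[\delta/2,3\delta/2]$ on the third.

Let $\Phi(x)=x+2\delta n(x)$ and $G_\delta=\Phi(G)=\{2\delta<\rho<\rho_0+2\delta\}$. The set
$$F=\overline D\cup\overline{G_\delta}\cup\bigcup_{i,j}Y_{ij}$$
is compact and connected. Choose a smooth connected open set $O$ which contains the closed $2h$-neighborhood of $F$ and whose closure lies in the open $3h$-neighborhood. Remove from $O$ the closed ball $\overline B(p_3,h)$ of every lever, and call the result $\Omega$. Let $\Gamma_1$ be the union of the boundaries of these balls, and let $\Gamma_2=\partial O$. This is a regular body, it contains $\overline{G_\delta}$, and (5) holds. We extend elements of $V$ by zero to $O$.

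*(Step iii) We construct $e$.* Put $e=\psi$ on the $3h$-neighborhood of $D$ and $e=\Lambda k$ on that of $G_\delta$. For a given lever, (8) provides a vector $v_0$, with $|v_0|\le C$, such that
$$a\cdot v_0=a\cdot\psi(x_i),\qquad b\cdot v_0=\Lambda\,b\cdot k .$$
Since $(a,b)\perp\ell(x_i)$, we also have $(a+b)\cdot v_0=0$. Let $t_l$ be the unit vector along $p_l-z$, and put
$$q_1=\psi(x_i)-v_0,\qquad q_2=\Lambda k-v_0,\qquad q_3=-v_0 .$$
Then $q_l\cdot t_l=0$ for each $l$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/8]$ and $\chi=1$ on $[1/4,\infty)$. On the $3h$-neighborhood of the $l$-th arm, put $s=t_l\cdot(x-z)/\delta$ and define $e$ as the bending field
$$v_0+\chi(s)q_l-\delta^{-1}\chi'(s)\,\big(q_l\cdot(x-z)\big)\,t_l . \tag{9}$$
For $l=1$ we add the term $\chi(s)(\psi(x)-\psi(x_i))$, whose gradient is bounded by $C$.

The neighborhoods of two arms meet only within distance $Ch$ of $z$, where all formulas give $v_0$. Only the first reaches the neighborhood of $D$, and only the second reaches that of $G_\delta$. Both do so where $s>1/4$. Thus $e$ is well defined and smooth, and it vanishes near $\overline B(p_3,h)$.

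The strain of (9) is $-\delta^{-2}\chi''(s)\,(q_l\cdot(x-z))\,t_l\otimes t_l$. It is bounded by $Ch\delta^{-2}$, because $q_l\perp t_l$. The neighborhoods of all the arms have total volume at most $C\delta\theta^{d-1}$. Including the collar $\{0<\rho<3h\}$, we get
$$\int_{\Omega\setminus D}|\varepsilon(e)|^2\le C(\theta^2\delta^{-2}+1)\,\delta\theta^{d-1}+Ch\le C\theta . \tag{10}$$

*(Step iv) We show that the levers enforce the constraint.* Let $v\in V$, and put $v^+=v\circ\Phi$ on $G$ and
$$N=\|v\|_V+\|v\|_{H^1(D)}+\|v^+\|_{H^1(G)} .$$
Let $[v](x)$ be the mean of $v$ over $B(x,h)$. The derivative of $t_l\cdot[v]$ along the $l$-th arm is $[\varepsilon(v)]t_l\cdot t_l$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\big|t_l\cdot([v](p_l)-[v](z))\big|^2\le C\delta h^{1-d}\int_{O\cap U_i}|\varepsilon(v)|^2 .$$
Here $\delta h^{1-d}=\theta\delta^{1-d}$. The arms are parallel to $a$, $b$ and $a+b$, and $[v](p_3)=0$. We can therefore eliminate $[v](z)$ and obtain
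$$\big|a\cdot[v](p_1)+b\cdot[v](p_2)\big|^2\le C\theta\delta^{1-d}\int_{O\cap U_i}|\varepsilon(v)|^2 . \tag{11}$$

After scaling by $1/\delta$, the sets $D\cap U_i$ and $G_\delta\cap U_i$ are small smooth perturbations of fixed spherical caps. They satisfy trace and Sobolev–Poincaré inequalities with uniform constants, and they contain $B(p_1,h)$ and $B(p_2,h)$, respectively. Let $\bar v$ be the mean of $v$ on $D\cap U_i$. The trace inequality, Hölder's inequality and the embedding $H^1\subset L^4$ give
$$\int_{\Sigma_i}|v-\bar v|^2\le C\delta\int_{D\cap U_i}|\nabla v|^2,\qquad|[v](p_1)-\bar v|^2\le C\theta^{-d/2}\delta^{2-d}\int_{D\cap U_i}|\nabla v|^2 .$$
Note that $\theta^{-d/2}\delta\le\theta$. The same estimates in $G_\delta\cap U_i$ compare the trace of $v^+$ on $\Sigma_i$ with $[v](p_2)$. Since $|\Sigma_i|\le C\delta^{d-1}$, (11) yields
$$\int_{\Sigma_i}|a\cdot v+b\cdot v^+|^2\le C\theta\Big(\int_{O\cap U_i}|\varepsilon(v)|^2+\int_{(D\cup G_\delta)\cap U_i}|\nabla v|^2\Big).$$

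For $x\in\Sigma$, write the orthogonal projection of $(v(x),v^+(x))$ on $\ell(x)$ as $\gamma(x)(\psi(x),\Lambda k)$. On $\Sigma_i$ the angle between $\ell(x)$ and $\ell(x_i)$ is $O(\delta)$. Summing over $i,j$ and using (8), we find
$$\|v-\gamma\psi\|_{L^2(\Sigma)}+\|v^+-\Lambda\gamma k\|_{L^2(\Sigma)}\le C\theta^{1/2}N . \tag{12}$$

*(Step v) End of proof.* Define $\beta(v)=(\Lambda|G|)^{-1}\int_Gk\cdot v^+$. This functional has the required form, and $\beta(e)=1$.

An infinitesimal rigid motion that is parallel to $k$ on $\Sigma$ has a skew gradient of rank at most one, so it is a constant multiple of $k$. Korn's inequality and the usual compactness argument therefore give
$$\|v^+-\Lambda\beta(v)k\|_{H^1(G)}\le c\big(\|\varepsilon(v^+)\|_{L^2(G)}+\|v^+-(k\cdot v^+)k\|_{L^2(\Sigma)}\big).$$
Since $\nabla\Phi=I+O(\delta)$, we have $\|\varepsilon(v^+)\|_{L^2(G)}\le2\|v\|_V+C\delta N$. With (12), this gives
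$$\|v^+-\Lambda\beta(v)k\|_{H^1(G)}\le c\|v\|_V+C\theta^{1/2}N . \tag{13}$$
By (12) and the trace inequality, $\Lambda\|\gamma-\beta(v)\|_{L^2(\Sigma)}$ has a bound of the same form. Hence
$$\|v-\beta(v)\psi\|_{L^2(\Sigma)}\le c\Lambda^{-1}\|v\|_V+C\theta^{1/2}N . \tag{14}$$

Next, the divergence theorem gives
$$\int_D\varepsilon(v)=\beta(v)|D|E+\int_\Sigma(v-\beta(v)\psi)\odot n . \tag{15}$$
From (15) and Korn's inequality in $D$ we obtain
$$|\beta(v)|+\|v\|_{H^1(D)}\le c_0\big(\|v\|_V+\|v-\beta(v)\psi\|_{L^2(\Sigma)}\big), \tag{16}$$
where $c_0$ depends only on $D$ and $\psi$. Estimates (13), (14) and (16) imply $N\le C\|v\|_V+C\theta^{1/2}N$. Thus $N\le C\|v\|_V$ for small $\theta$.

We now choose $\Lambda$ large and then $\theta$ small. Estimates (10), (14) and (16) give (6) and (7), with $c_D=2c_0$. □

For later use we note that (7) and (15) imply
$$\Big|\int_D\varepsilon(v)-\beta(v)|D|E\Big|\le|\Sigma|^{1/2}\eta\,\|v\|_V\qquad\forall\,v\in V. \tag{17}$$

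**(b)** *We turn to the specimen.* We need a displacement whose strain has a given value in most of $D$ and is small on all of $\Sigma$. The strain on the boundary will be changed by repeated corrugation.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $D$ be a specimen and $k$ a unit vector. For all large $\lambda$ there exist a specimen $D_\lambda$ and a field $\phi_\lambda\in C_c^\infty(\mathbb R^d)^d$ such that $\partial D_\lambda$, $D\triangle D_\lambda$ and $\operatorname{supp}\phi_\lambda$ lie in $\{|\rho|\le2/\lambda\}$, and*
$$|\varepsilon(\phi_\lambda)|\le c_1\ \text{ in }\mathbb R^d,\qquad\varepsilon(\phi_\lambda)=k\otimes k+O(1/\lambda)\ \text{ on }\partial D_\lambda .$$

**Proof.** Put $\vartheta=\lambda k\cdot x$, $\rho_\lambda=\rho-(2\lambda)^{-1}\sin\vartheta$ and $D_\lambda=\{\rho_\lambda<0\}$. Since $n\cdot\nabla\rho_\lambda\ge1/2$, the boundary of $D_\lambda$ is a smooth normal graph over $\Sigma$. Fix $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and set
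$$\phi_\lambda=\lambda^{-1}\zeta(\lambda\rho_\lambda)\Big(4\sin\vartheta\;n-\tfrac12\sin2\vartheta\;k-4\lambda\rho_\lambda\cos\vartheta\;k\Big).$$
Its gradient is bounded by an absolute constant plus $O(1/\lambda)$. On $\{\rho_\lambda=0\}$ its strain is, up to $O(1/\lambda)$,
$$4\cos\vartheta\;n\odot k-\cos2\vartheta\;k\otimes k-4\cos\vartheta\;k\odot\big(n-\tfrac12\cos\vartheta\;k\big)=k\otimes k .\qquad□$$

Assume now (H1) and (H2), and let $\xi_*\in\mathbb S^d$ be such that $D\mathcal A$ is strongly elliptic on the segment $[0,\xi_*]$. By compactness there are $\mu,r>0$ such that
$$D\mathcal A(\xi)\succeq3\mu\ \text{ for }\xi\in\mathcal N,\qquad D\mathcal A(\xi)\ge3\mu\ \text{ for }|\xi|<r, \tag{18}$$
where $\mathcal N$ is the open $r$-neighborhood of the segment. The set $\mathcal N$ is convex and contains $0$.

**Proposition 2.** *Under these assumptions, for each $\delta>0$ there exist a specimen $D$, with $\overline{B_1}\subset D$ and $\overline D\subset B_3$, and a field $u\in C^\infty(\mathbb R^d)^d$ such that*
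$$\varepsilon(u)\in\mathcal N\ \text{ in }\mathbb R^d,\qquad|\{\varepsilon(u)\ne\xi_*\}|<\delta,\qquad|\varepsilon(u)|<r\ \text{ on }\Sigma, \tag{19}$$
$$\int_{B_3}D\mathcal A(t\varepsilon(u))\varepsilon(v)\cdot\varepsilon(v)\ge\mu\int_{B_3}|\varepsilon(v)|^2\qquad\forall\,v\in H^1_0(B_3)^d,\ t\in[0,1]. \tag{20}$$

**Proof.** Write $\xi_*=\sum_l\alpha_l\,k_l\otimes k_l$ with orthonormal vectors $k_l$. Choose an integer $m$ so large that $(1+c_1)|\xi_*|/m<r/2$ and
$$\|D\mathcal A(\xi)-D\mathcal A(\xi')\|\le\mu\quad\text{if }\ \xi,\xi'\in\mathcal N,\ \ |\xi-\xi'|\le c_1|\xi_*|/m . \tag{21}$$
Subtract the matrices $m^{-1}\alpha_l\,k_l\otimes k_l$ from $\xi_*$ in cyclic order. This gives a chain $\xi_0=\xi_*,\xi_1,\dots,\xi_{dm}=0$ that stays within distance $|\xi_*|/m$ of the segment.

We construct pairs $(D_j,u_j)$ by induction. Each pair will satisfy the two inclusions in the statement, the first two conditions in (19), the bound $|\varepsilon(u_j)-\xi_j|<r/2$ on $\partial D_j$, and (20) with some constant $\mu_j>\mu$. By (2), we can start with $D_0=B_2$ and $u_0(x)=\xi_*x$.

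Suppose that $\xi_{j+1}-\xi_j=s\,k\otimes k$, where $|s|\le|\xi_*|/m$. Apply Lemma 2 to $D_j$ and $k$, and consider the pair $(D_\lambda,u_j+s\phi_\lambda)$. For large $\lambda$ we have $|\varepsilon(u_j)-\xi_j|<r/2$ on the support of $\phi_\lambda$, so the new strain stays in $\mathcal N$. The inclusions, the measure bound and the boundary bound are strict, so Lemma 2 gives them at step $j+1$ for large $\lambda$.

It remains to check coercivity. Take any sequences $\lambda\to\infty$, $t_\lambda\to t$ and $v_\lambda\rightharpoonup v$ in $H^1_0(B_3)^d$, with $\|\varepsilon(v_\lambda)\|_{L^2}=1$. The tensors $\mathcal C_\lambda=D\mathcal A(t_\lambda\varepsilon(u_j+s\phi_\lambda))$ converge boundedly and almost everywhere to the continuous field $\mathcal C=D\mathcal A(t\varepsilon(u_j))$. By (21), $\limsup\|\mathcal C_\lambda-\mathcal C\|_\infty\le\mu$.

Expand the quadratic form at $v+(v_\lambda-v)$. The mixed terms tend to zero, and Lemma 1 applies to $v_\lambda-v$. Hence
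$$\liminf\int_{B_3}\mathcal C_\lambda\varepsilon(v_\lambda)\cdot\varepsilon(v_\lambda)\ge\mu_j\|\varepsilon(v)\|_{L^2}^2+2\mu\big(1-\|\varepsilon(v)\|_{L^2}^2\big)\ge\min(\mu_j,2\mu).$$
Therefore any $\mu_{j+1}$ strictly between $\mu$ and $\min(\mu_j,2\mu)$ is admissible for large $\lambda$. The pair obtained after $dm$ steps has all the required properties. □

## 4. A Uniqueness Criterion

We can now answer Problem 1.

**Theorem 1.** *Assume* (H1)–(H3). *The following statements are equivalent.*

1. *The law $\mathcal A$ is monotone.*
2. *For every body and all data, Problem 2 has at most one solution in $C^1(\overline\Omega)^d$.*
3. *For every regular body and all data, Problem 2 has at most one solution in $C^1(\overline\Omega)^d$.*

The necessity of monotonicity follows from a more precise result, which needs strong ellipticity only along one segment.

**Theorem 2.** *Assume* (H1) *and* (H2). *Suppose that $D\mathcal A$ is strongly elliptic on $[0,\xi_*]$ and that $D\mathcal A(\xi_*)E\cdot E<0$ for some $E\in\mathbb S^d$. Then there exist a regular body and data for which Problem 2 has two distinct solutions in $W^{2,4}(\Omega)^d\subset C^1(\overline\Omega)^d$.*

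**Proof.** Normalize $E$ so that $D\mathcal A(\xi_*)E\cdot E=-1$, and let $L=\sup_{\mathcal N}\|D\mathcal A\|$. Take $D$ and $u$ from Proposition 2, with a small $\delta$. Then take $\Omega,e,\beta,\varphi$ from Proposition 1, with a small $\eta$. By (5) and (19), we may assume that $|\varepsilon(u)|<r$ on $\overline\Omega\setminus D$. Put $Z=\ker\beta$, so that $V=\mathbb Re\oplus Z$, and define
$$a_t(w,v)=\int_\Omega D\mathcal A(t\varepsilon(u))\varepsilon(w)\cdot\varepsilon(v),\qquad t\in[0,1].$$

*(Step i) We prove that, for fixed $\delta$ and all sufficiently small $\eta$,*
$$a_t(z,z)\ge\frac\mu2\|z\|_V^2\qquad\forall\,z\in Z,\ t\in[0,1]. \tag{22}$$
Otherwise there are $\eta_n\to0$, $t_n\to t$ and unit vectors $z_n\in Z_n$, on the corresponding bodies $\Omega_n$, that violate (22). By (7), a subsequence converges weakly in $H^1(D)^d$ to some $z\in H^1_0(D)^d$. We apply (20) to $z$, Lemma 1 to $z_n-z$ in $D$, and the second part of (18) outside $D$. The mixed terms tend to zero, so
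$$a_{t_n}(z_n,z_n)\ge\mu\int_D|\varepsilon(z)|^2+3\mu\int_D|\varepsilon(z_n-z)|^2+3\mu\int_{\Omega_n\setminus D}|\varepsilon(z_n)|^2-o(1)\ge\mu-o(1).$$
This is a contradiction.

*(Step ii) We show that the stiffness of the remaining mode changes sign.* By (22) and the Lax–Milgram lemma, there is a unique $w_t=e+z_t$, with $z_t\in Z$, such that $a_t(w_t,\cdot)$ vanishes on $Z$. Put $s(t)=a_t(w_t,e)$. Then
$$a_t(w_t,v)=s(t)\beta(v)\quad\forall\,v\in V,\qquad\beta(w_t)=1 . \tag{23}$$
By (H2), $s(0)=a_0(w_0,w_0)>0$.

At $t=1$ the coefficient equals $D\mathcal A(\xi_*)$ outside a set of measure less than $\delta$. Using (6) and (17), we find that for $z\in Z$
$$|a_1(e,z)|,\ |a_1(z,e)|\le q\|z\|_V,\qquad\text{where }\ q=L\big(2|E|\delta^{1/2}+|E||\Sigma|^{1/2}\eta+\eta\big).$$
By (22), $\|z_1\|_V\le2q/\mu$. Consequently,
$$s(1)=a_1(e,e)+a_1(z_1,e)\le-|B_1|+2L|E|^2\delta+L\eta^2+2q^2/\mu .$$
The quantities $L,\mu,E$ do not depend on $\delta$ or $\eta$. We fix first $\delta$ and then $\eta$ so small that (22) holds and $s(1)<0$.

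*(Step iii) We pass to the nonlinear problem.* Let
$$X=V\cap W^{2,4}(\Omega)^d,\qquad Y=L^4(\Omega)^d\times W^{3/4,4}(\Gamma_2)^d .$$
Since $\mathcal A\in C^2$ and $4>d$, the map
$$T(v)=\big(-\operatorname{Div}\mathcal A\varepsilon(v),\ (\mathcal A\varepsilon(v))\nu|_{\Gamma_2}\big)$$
is of class $C^1$ from $W^{2,4}(\Omega)^d$ to $Y$, see [20]. Consider the following system for $(w,\lambda)\in X\times\mathbb R$:
$$T(tu+w)-T(tu)=\lambda(\varphi,0),\qquad\beta(w)=\alpha . \tag{24}$$
For $\alpha=0$ it has the solution $(0,0)$.

The linearization at this solution is an isomorphism from $X\times\mathbb R$ onto $Y\times\mathbb R$, for every $t\in[0,1]$. Indeed, the second equation determines the component of $w$ along $e$. Testing the first equation with $Z$ determines the component in $Z$, by (22). Testing it with $e$ determines $\lambda$. Finally, (E) shows that the resulting weak solution belongs to $X$.

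The implicit function theorem and the compactness of $[0,1]$ now give a $C^1$ family of solutions $(w,\lambda)(t,\alpha)$ of (24). It is defined for $t\in[0,1]$ and $|\alpha|<\alpha_0$, and it vanishes at $\alpha=0$. Differentiating (24) and comparing with (23), we get $\partial_\alpha\lambda(t,0)=s(t)$. Hence
$$\lambda(0,\alpha)>0>\lambda(1,\alpha)$$
for small $\alpha>0$, and so $\lambda(t,\alpha)=0$ for some $t\in(0,1)$.

For this $t$, both $tu$ and $tu+w(t,\alpha)$ solve Problem 2 with $u_D=tu$ and $(f_0,f_2)=T(tu)$. They are distinct because $\beta(w(t,\alpha))=\alpha\neq0$. □

**Proof of Theorem 1.** Statement 2 clearly implies statement 3. If $\mathcal A$ is not monotone, then $D\mathcal A(\xi_*)E\cdot E<0$ for some $\xi_*$ and $E$. Theorem 2 therefore shows that statement 3 implies statement 1.

Assume statement 1. Since the monotonicity need not be strict, we use unique continuation. Let $u_1,u_2$ be two $C^1$ solutions, let $w=u_1-u_2$, and let $\mathcal B(x)$ be the symmetric part of
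$$\int_0^1D\mathcal A\big(\varepsilon(u_2)(x)+s\,\varepsilon(w)(x)\big)\,ds .$$
This field is continuous, positive semidefinite and strongly elliptic on $\overline\Omega$. By (4), $\varepsilon(w)(x)\in\ker\mathcal B(x)$ for every $x\in\overline\Omega$.

*(Step i) We describe the kernel.* It contains no nonzero matrix $a\odot b$. A matrix with at most one positive and at most one negative eigenvalue has this form, because $p\otimes p-q\otimes q=(p+q)\odot(p-q)$. So every nonzero element of the kernel has at least two positive or at least two negative eigenvalues. For $d\le3$ these conditions define disjoint open sets, which are exchanged by $\xi\mapsto-\xi$. Hence the kernel has dimension at most one.

Fix $x_0\in\overline\Omega$. If $\ker\mathcal B(x_0)=\{0\}$, then $\varepsilon(w)=0$ near $x_0$. Otherwise the kernel is spanned by a unit matrix $E_0$, which is definite on a nonempty open set of two-dimensional subspaces $P$. By continuity, the unit elements of $\ker\mathcal B(x)$ are close to $\pm E_0$ for $x$ near $x_0$. In both cases there is a nonempty open set of planes $P$ such that
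$$\det\big(\varepsilon(w)|_P\big)\ge c\,|\varepsilon(w)|^2\quad\text{near }x_0,\ \text{ for some }c>0. \tag{25}$$
Here $\varepsilon(w)|_P$ is the restricted quadratic form, and $P=\mathbb R^2$ if $d=2$.

*(Step ii) We propagate the zero set.* At interior points of $\Gamma_1$ we have $\nabla w=a\otimes\nu$ for some $a$, and $a=0$ by Step i. We can thus extend $w$ by zero to a $C^1$ field on the union $\Omega'$ of $\Omega$ and a small ball centered at such a point. The interior $W$ of the zero set of this extension is nonempty.

Suppose that $W\ne\Omega'$. Then there is a ball $B\subset W$ with a boundary point $x_0\in\Omega'\setminus W$, and necessarily $x_0\in\overline\Omega$. Choose $P$ as in (25), not tangent to $\partial B$ at $x_0$, and let $w_P$ be the orthogonal projection of $w$ on $P$. For a small fixed $R$ and all $x$ near $x_0$, the disc $x+(P\cap B_R)$ meets $B$.

A $2\times2$ matrix with symmetric part $\xi$ and skew part $\omega$ has determinant $\det\xi+\frac12|\omega|^2$. By (25), the restriction of $w_P$ to each of these discs satisfies the hypothesis of (S). Hence $w_P=0$ near $x_0$. If $d=3$, we repeat the argument with a second plane. We obtain $w=0$ near $x_0$, which contradicts $x_0\notin W$. Therefore $u_1=u_2$. □

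The two solutions in Theorem 2 give two distinct solutions of the inclusion associated with (3). In particular, the material of Example 1 fails to have uniqueness in a mixed problem, although it has uniqueness of the strain in both pure problems on every domain.

## 5. A Convergence Criterion Uniform with Respect to the Body

In this section we drop (H1)–(H3) and assume only that $\mathcal A$ is Lipschitz continuous. Linear laws without major symmetry are included.

On a regular body the set (3) is an affine subspace of $Q$. If $u$ is a solution and $\tilde u\in u+V$, then
$$d(\mathcal A\varepsilon(\tilde u),K)=\sup_{\|v\|_V=1}\big(\mathcal A\varepsilon(\tilde u)-\mathcal A\varepsilon(u),\varepsilon(v)\big)_Q . \tag{26}$$
This distance is the residual that appears in the convergence criterion of [1]. Define
$$m(\mathcal A)=\inf_{\xi_1\ne\xi_2}\frac{|(\mathcal A\xi_1-\mathcal A\xi_2)\cdot(\xi_1-\xi_2)|}{|\xi_1-\xi_2|^2}.$$
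The set of pairs with $\xi_1\ne\xi_2$ is connected. Hence $m(\mathcal A)>0$ exactly when $\mathcal A$ or $-\mathcal A$ is strongly monotone.

**Theorem 3.** *Let $\mathcal A$ be Lipschitz continuous. Then $m(\mathcal A)$ is the largest constant $m$ such that*
$$m\|\tilde u-u\|_V\le d(\mathcal A\varepsilon(\tilde u),K) \tag{27}$$
*for all regular bodies, data, solutions $u$ and fields $\tilde u\in u+V$. Moreover, the equivalence*
$$\|\tilde u_n-u_n\|_{V_n}\to0\iff d(\mathcal A\varepsilon(\tilde u_n),K_n)\to0 \tag{28}$$
*holds for all sequences of such bodies, data, solutions and fields if and only if $\mathcal A$ or $-\mathcal A$ is strongly monotone.*

**Proof.** Testing (26) with multiples of $\tilde u-u$ gives (27) with $m=m(\mathcal A)$.

Conversely, assume (27). Let $E=\xi_1-\xi_2\ne0$ and $S=\mathcal A\xi_1-\mathcal A\xi_2$. Apply Proposition 1 to $E$ and a ball $D$ of volume one. The field $u(x)=\xi_2x$ is a solution for $u_D=u$, $f_0=0$ and $f_2=(\mathcal A\xi_2)\nu$. Take $\tilde u=u+e$, so that $\|\tilde u-u\|_V\ge|E|$. For $\|v\|_V=1$, relations (6) and (17) give
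$$\big(\mathcal A\varepsilon(\tilde u)-\mathcal A\varepsilon(u),\varepsilon(v)\big)_Q=\beta(v)\,S\cdot E+O(\eta),\qquad|\beta(v)||E|\le1+O(\eta).$$
Letting $\eta\to0$, we obtain $m|E|^2\le|S\cdot E|$. Thus $m\le m(\mathcal A)$.

If $m(\mathcal A)>0$, then (28) follows from (26), (27) and Lipschitz continuity. If $m(\mathcal A)=0$, the first part gives a sequence along which the ratio of the residual to the error tends to zero. Dilating a body by a factor $R$, with $v(x)$ replaced by $Rv(x/R)$, multiplies both quantities by $R^{d/2}$. We can therefore make every error equal to one, and (28) fails. □

Thus, for homogeneous Lipschitz laws and up to a sign, the strong monotonicity assumed in [1] is exactly what makes the residual a reliable measure of the error independently of the geometry.

## 6. An Application in Plasticity

Consider an elastoplastic body under a uniform stress lying on a smooth yield surface. At small strains its velocity solves Problem 2, with $\Gamma_3=\emptyset$ and the rate law
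$$\mathcal A\xi=\mathcal E\xi-\frac1h\,(N\cdot\xi)^+M . \tag{29}$$
Here $\mathcal E$ is the symmetric positive definite elasticity tensor, $\mathcal E^{-1}N$ is the normal to the yield surface, $\mathcal E^{-1}M$ is the flow direction, and $h>0$ is the plastic modulus. The flow rule is non-associated when $M$ and $N$ are not parallel.

Two thresholds are classical [9,10]. For a unit vector $n$, let $a(n)$ be the solution of $\mathcal E(a\odot n)n=Mn$, and put
$$h_W=\max_{\xi\ne0}\frac{(M\cdot\xi)(N\cdot\xi)}{\mathcal E\xi\cdot\xi},\qquad h_L=\max_{|n|=1}N\cdot\big(a(n)\odot n\big).$$
The second-order work is positive for $h>h_W$, and localization into bands is excluded for $h>h_L$. We have $h_W\ge0$. Also $h_L\le h_W$, because $\mathcal E\xi\cdot\xi=M\cdot\xi$ for $\xi=a(n)\odot n$. If $h_W>0$, this inequality is strict whenever no maximizer $\xi$ has the form $a\odot b$. That is the case, for instance, if $d=3$ and the maximizers are invertible.

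**Theorem 4.** *Let $\mathcal A$ be given by* (29), *and assume that $h_L<h_W$. If $h>h_W$, then Problem 2 has a unique solution for every body and all data. If $0<h<h_W$, then there exist a regular body and smooth data for which it has two distinct solutions in $C^\infty(\overline\Omega)^d$.*

**Proof.** The first assertion is classical. With $\xi=\xi_1-\xi_2$ we have
$$(\mathcal A\xi_1-\mathcal A\xi_2)\cdot\xi\ge(1-h_W/h)\,\mathcal E\xi\cdot\xi,$$
so the law is strongly monotone and Lipschitz continuous when $h>h_W$.

Let now $0<h<h_W$. Put $D=B_1$ and $\kappa=\frac14\big(h_W-\max(h,h_L)\big)>0$. For $\chi\in L^\infty(D)$, define $z_\chi\in H_0^1(D)^d$ by
$$\int_D\mathcal E\varepsilon(z_\chi)\cdot\varepsilon(v)=\int_D\chi M\cdot\varepsilon(v)\qquad\forall\,v\in H^1_0(D)^d .$$

*(Step i) We find $\chi\in C_c^\infty(D)$, with $0\le\chi\le1$ and mean value $\bar\chi>0$, such that*
$$\bar\chi\,h_W\ge h_W-\kappa,\qquad N\cdot\varepsilon(z_\chi)\ge-(1-\chi)h_L-\kappa\ \text{ in }D . \tag{30}$$
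Let $U\in H_0^1(B_3)^d$ satisfy
$$\int_{B_3}\mathcal E\varepsilon(U)\cdot\varepsilon(v)=\int_DM\cdot\varepsilon(v)\qquad\forall\, v\in H^1_0(B_3)^d.$$
By regularity for transmission problems [19, Chapter 4], $U$ is smooth up to $\partial D$ from each side. Continuity of the displacement and of the traction shows that the inner strain minus the outer strain equals $a(n)\odot n$ on $\partial D$.

For $1/2<R<1$, put $U_R(x)=R\,U(x/R)$. Let $y_R$ solve $\operatorname{Div}\mathcal E\varepsilon(y_R)=0$ in $D$, with $y_R=U_R$ on $\partial D$. As $R\to1$, these boundary values converge smoothly to those of $U$. Since $U$ solves the same homogeneous system in $D$, we have $y_R\to U$ in $C^1(\overline D)^d$.

If $\chi$ is the indicator function of $B_R$, then $z_\chi=U_R-y_R$. Its strain is uniformly $o(1)$ in $B_R$. In $D\setminus\overline{B_R}$ it is uniformly $-a(n)\odot n+o(1)$, with $n=x/|x|$. Thus (30) holds almost everywhere for these indicator functions when $R$ is close to $1$. Both conditions are affine in $\chi$. Averaging over such $R$ with a smooth compactly supported probability density gives the required function.

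*(Step ii) We attach the machine.* Let $E$ be a maximizer in the definition of $h_W$, scaled so that $M\cdot E=\mathcal EE\cdot E$. Then $N\cdot E=h_W$. On the body given by Proposition 1, define $w\in V$ by
$$\int_\Omega\mathcal E\varepsilon(w)\cdot\varepsilon(v)=\int_D\chi M\cdot\varepsilon(v)\qquad\forall\,v\in V . \tag{31}$$
By (E), $w$ is smooth on $\overline\Omega$. Its norm in $V$ is bounded independently of $\eta$.

By (7), along a sequence $\eta\to0$ we have $w\rightharpoonup\alpha\psi+z$ in $H^1(D)^d$, with $\alpha\in\mathbb R$ and $z\in H^1_0(D)^d$. Testing (31) with $H^1_0(D)^d$ gives $z=z_\chi$. Testing it with $e$, and using (6) and $\int_D\varepsilon(z)=0$, gives $\alpha=\bar\chi$.

The difference $w-\bar\chi\psi-z_\chi$ solves the homogeneous system in $D$, so it tends to zero in $C^1$ on $\operatorname{supp}\chi$. By (30), we can fix $\eta$ so that
$$N\cdot\varepsilon(w)\ge h_W-(1-\chi)h_L-3\kappa\ge h\chi+\kappa\qquad\text{on }\operatorname{supp}\chi . \tag{32}$$
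In particular, $w\ne0$.

*(Step iii) We construct the two solutions.* Let $\zeta\ge0$ be a smooth function that vanishes exactly on $\operatorname{supp}\chi$. By (32) and compactness, the function
$$\gamma=h\chi-N\cdot\varepsilon(w)-L\zeta$$
is negative on $\overline\Omega$ for large $L$. Extend it smoothly to $\mathbb R^d$. Let $k$ be a unit eigenvector of $N$ with eigenvalue $\lambda\ne0$. Integration along lines gives a smooth function $\phi$ with $\lambda\,k\cdot\nabla\phi=\gamma$. The field $u=\phi k$ satisfies
$$N\cdot\varepsilon(u)=\gamma<0,\qquad\big(N\cdot\varepsilon(u+w)\big)^+=(h\chi-L\zeta)^+=h\chi\qquad\text{on }\overline\Omega .$$
Hence
$$\mathcal A\varepsilon(u)=\mathcal E\varepsilon(u),\qquad \mathcal A\varepsilon(u+w)=\mathcal E\varepsilon(u)+\mathcal E\varepsilon(w)-\chi M .$$
By (31), both $u$ and $u+w$ solve Problem 2 with the smooth data $u_D=u$, $f_0=-\operatorname{Div}\mathcal E\varepsilon(u)$ and $f_2=(\mathcal E\varepsilon(u))\nu$. □

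The mechanical meaning is the following. Under the same loading rates, the body can either unload elastically everywhere or flow plastically in its core. This happens for every positive $h$ between $h_L$ and $h_W$, a range in which no band can form. Therefore no criterion that involves only the material can lower the threshold $h_W$.

## 7. Conclusions

For homogeneous strongly elliptic $C^2$ laws with a stable reference state, monotonicity is equivalent to the uniqueness of $C^1$ solutions on all bodies. The construction behind this result also gives the best geometry-independent residual estimate for Lipschitz laws, and the sharpness of Hill's threshold for the law (29) when $h_L<h_W$. Within these classes, a substantial relaxation of the monotonicity assumed in [1] has to use information on the body or on its data.

Several questions remain open. Our counterexamples use a prescribed displacement on $\Gamma_1$ and bodies with many holes, and we do not know whether $u_D=0$ or simply connected bodies suffice. We also do not know whether (H2) and (H3) can be removed from the necessity part of Theorem 1. Finally, Theorem 4 does not cover the borderline cases $h=h_W$ and $h_L=h_W$.
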